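\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\maj}{maj}

\title{The Minimax Regret with Stochastic Side Information\\ from an Unknown Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster competes with $N$ experts on an arbitrary binary sequence, and previews each outcome through a noisy channel. It knows only a family that contains the channel. For every family and every horizon, we determine the minimax regret up to universal constants and an additive $O(\ln N)$, in terms of the sample complexity of weakly learning to decode. For channels with $m$ outputs and total variation at least $\gamma\le1/2$, the regret over an unbounded horizon has exact order
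\[
\frac{\ln N}{\gamma}+\frac{m^{1/4}(\ln N)^{3/4}}{\gamma}+\frac{m^{1/3}(\ln N)^{2/3}}{\gamma^{2/3}} .
\]
For a Gaussian channel with an unknown direction we find the leading constant. We also characterize the regret against an environment that observes past side information. Such an environment can raise the regret to its $3/2$ power, and this exponent is sharp.
\end{abstract}

\section{Introduction}

Predicting $n$ arbitrary bits under the absolute loss, in competition with $N$ experts, costs a regret of order $\sqrt{n\ln N}$ for large $n$ \cite{CL}. Jia, Wu, Evans and Zhu \cite{JWEZ} asked what is gained from \emph{sequential side information} (SSI): before each prediction the forecaster, and not the experts, sees the coming outcome through a known memoryless channel. They add the maximum likelihood decoder to the experts. Their bound improves on the classical one when this decoder beats every expert on every sequence. As soon as one expert gives binary advice, the bound is $\sqrt{(n/2)\ln(N+1)}$.

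Neighbouring models show that a slight advantage over the experts can remove the dependence on $n$. Neu and Zhivotovskiy \cite{NZ} obtained regret of order $\ln N/(1-2c)$ for a forecaster that may abstain at cost $c<1/2$. Bhaskara et al.\ \cite{BGIKM} obtained bounded regret from comparisons of two actions made in advance. The closest result is that of Di Gregorio, Gupta, Leonardi and Russo \cite{DGLR}, who let each comparison be wrong with an unknown probability $\delta$. With a comparison in every round, their tight bound is $\min\{\sqrt{n\ln N},\ln N/|1-2\delta|\}$. Their algorithm applies to SSI from an unknown binary symmetric channel, where the only thing to learn is whether to invert the output. For richer outputs a whole decoder must be learned. Learning to classify slightly better than chance from i.i.d.\ data is the subject of weak learning \cite{GKS}, and Gerber, Han and Polyanskiy \cite{GHP} used such classifiers to build optimal two-sample tests.

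In this paper we determine how far the bound of \cite{JWEZ} can be improved, in the worst case over the advice, under any prior knowledge of the channel. Let $\tau$ be the least $k$ for which $k$ labelled outputs per input suffice to decode with an expected advantage of $\sqrt{\ln N/k}$. Theorems~\ref{th:upper} and~\ref{th:lower} show that the regret grows at the classical rate until time $\tau$ and then stops growing. No structure is assumed of the family or of the output space. Theorem~\ref{th:adaptive} shows that against an adaptive environment the same law holds with the median advantage in place of the mean. We then give three examples: the order of the regret for finite alphabets, its leading constant for Gaussian channels, and a family with the largest possible gap between the two kinds of environment. The first two show that ignorance of the channel has a polynomial price, a phenomenon that does not arise in \cite{JWEZ,NZ,DGLR}.

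\section{Problem Formulation and Main Results}

\subsection{Prediction with Experts and an Unknown Channel}

A channel is a pair $W=(W_0,W_1)$ of distributions on a measurable space $\mathcal S$. The forecaster knows a nonempty family $\W$ of channels. The environment fixes $W\in\W$, a target sequence $y\in\{0,1\}^n$, and the advice $f^1,\dots,f^N\in[0,1]^n$ of $N\ge2$ experts. In round $t$ the forecaster receives $f^1_t,\dots,f^N_t$ and a fresh symbol $S_t\sim W_{y_t}$. It predicts $\hat y_t\in[0,1]$ and then sees $y_t$. With $L_T(x)=\sum_{t\le T}|x_t-y_t|$, the minimax expected regret is
\begin{equation}\label{eq:R}
R(n)=\inf_{\hat y}\ \sup_{W,y,f}\ \E\Big[L_n(\hat y)-\min_\theta L_n(f^\theta)\Big],\qquad R(\infty)=\sup_nR(n).
\end{equation}
The loss is affine in the prediction. Hence private coins can be averaged out, and in lower bounds we may take the forecaster to be deterministic. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write
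\[
H=\ln N,\qquad b=\lfloor\log_2N\rfloor\in[H/2,3H/2],\qquad \Lambda(x)=\min\{n,\sqrt{nH},\sqrt{xH}\}.
\]

\begin{definition}
A \emph{decoder} is a measurable map $g:\mathcal S\to[0,1]$. Its \emph{edge} is $e_W(g)=W_1g-W_0g$, where $W_yg=\int g\,dW_y$. A \emph{sample of size $k$} consists of $k$ draws from $W_0$ and $k$ draws from $W_1$, all independent and labelled. A \emph{$k$-learner} is a measurable, possibly randomized, rule that turns such a sample into a decoder $g$. Set
\begin{equation}
a(k)=\sup_{k\text{-learners}}\ \inf_{W\in\W}\E\,e_W(g),\qquad
\tau=\min\big\{k\ge1:\ a(k)\ge\sqrt{H/k}\big\},
\end{equation}
with $\min\emptyset=\infty$.
\end{definition}

On a fair bit, $g$ has expected loss $(1-e_W(g))/2$. The function $a$ is nondecreasing with values in $[0,1]$, so $\tau\ge H$. For a single known channel with $\mathrm{TV}(W_0,W_1)=\gamma>0$, we have $a\equiv\gamma$ and $\tau=\lceil H/\gamma^2\rceil$.

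\subsection{Minimax Expected Regret}

We start from the standard second-order bound for exponential weights \cite{CMS,REGK}, and include its proof in the form we need.

\begin{lemma}\label{lem:ew}
Take countably many sequences $x^i\in[0,1]^n$, a prior $\pi$, and rates $1\ge\eta_1\ge\eta_2\ge\dots>0$. Let $p_t$ and $\mathrm{var}_t$ be the mean and variance of $x^i_t$ under weights proportional to $\pi_ie^{-\eta_tL_{t-1}(x^i)}$. Then $\mathrm{var}_t\le p_t(1-p_t)$, and for all $i$ and $T$,
\begin{equation}\label{eq:ew}
L_T(p)-L_T(x^i)\le\frac{\ln(1/\pi_i)}{\eta_T}+\sum_{t\le T}\frac{\eta_t(1+\eta_t)}2\,\mathrm{var}_t .
\end{equation}
Suppose further that $\mathrm{var}_t\le v_t\le1$ and $\eta_t=(1+V_{t-1}/\lambda)^{-1/2}$, where $V_t=\sum_{s\le t}v_s$ and $\lambda\ge1$. Then the right side is at most $\ln(1/\pi_i)\sqrt{1+V_T/\lambda}+2\sqrt{\lambda V_T}$.
\end{lemma}

\begin{proof}
The variance bound follows from $x^2\le x$ on $[0,1]$. Let $\Psi_t(\eta)=-\eta^{-1}\ln\sum_i\pi_ie^{-\eta L_t(x^i)}$. Since $e^{\eta z}\le1+\eta z+\eta^2(1+\eta)z^2/2$ for $|z|\le1$ and $0<\eta\le1$,
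\[
|p_t-y_t|\le\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)+\tfrac12\eta_t(1+\eta_t)\,\mathrm{var}_t .
\]
By Jensen's inequality $\Psi_t$ is nonincreasing in $\eta$. The differences therefore sum to at most $\Psi_T(\eta_T)\le L_T(x^i)+\ln(1/\pi_i)/\eta_T$. For the last claim, use $\eta_t\le\sqrt{\lambda/V_t}$ and $\sum_{t\le T}v_t/\sqrt{V_t}\le2\sqrt{V_T}$.
\end{proof}

In the rest of this section, $p_t$ denotes the following \emph{base forecast}, which ignores the SSI. Apply Lemma~\ref{lem:ew} to the $N$ experts and the two constant sequences $0$ and $1$, with the uniform prior, $\lambda=\ln(N+2)\le2H$ and $v_t=\min\{p_t,1-p_t\}$. Against each of these $N+2$ sequences $x$,
\begin{equation}\label{eq:base}
L_T(p)-L_T(x)\le\lambda+3\sqrt{\lambda V_T}.
\end{equation}

The environment can obstruct learning by withholding one of the two labels. The constant experts make this harmless. Let $k_t$ be the number of occurrences of the rarer label in $y_1,\dots,y_{t-1}$. For $k\ge1$, let $T_k$ be the last round with $k_t<k$. One constant expert loses at most $k$ in the first $T_k$ rounds, and $v_t\le|p_t-y_t|$. So \eqref{eq:base} gives $V_{T_k}\le k+\lambda+3\sqrt{\lambda V_{T_k}}$, whence $V_{T_k}\le2k+11\lambda$. Using $A\sqrt x-\alpha x/2\le A^2/(2\alpha)$, we obtain on every run, for all $A,\alpha>0$ and $k\ge1$,
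\begin{equation}\label{eq:offset}
A\sqrt{V_n}-\frac\alpha2\,(V_n-V_{T_k})\le A\sqrt{2k+11\lambda}+\frac{A^2}{2\alpha}.
\end{equation}

A decoder with a positive edge helps on a fair bit, but it may hurt on one of the two labels. Algorithm~\ref{alg} centres the decoder on two held-out symbols, after which it helps equally on both. The gain then cancels the second-order term in \eqref{eq:base}. Cancellations of this kind also underlie \cite{NZ,DGLR}.

\begin{algorithm}[ht]
\caption{Exponential weights with a learned, centred decoder}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a $j$-learner $h^j$ for each $j\ge0$
\FOR{$t=1$ to $n$}
\STATE Receive the advice and $S_t$. Compute $p_t$, $v_t$ and $j=k_t-1$.
\IF{$j<0$}
\STATE Predict $\hat y_t=p_t$.
\ELSE
\STATE Run $h^j$ on the first $j$ stored symbols of each label to get a decoder $g$.
\STATE Let $Z^0$ and $Z^1$ be the $(j+1)$st stored symbols with labels $0$ and $1$.
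\STATE Predict $\hat y_t=p_t+v_t\big(g(S_t)-\frac12g(Z^0)-\frac12g(Z^1)\big)$.
\ENDIF
\STATE Receive $y_t$, and store $S_t$ with label $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Suppose that every $h^j$ has nonnegative expected edge on the true channel. Then Algorithm~\ref{alg} has expected regret $O(H+\sqrt{nH})$. If the expected edge is moreover at least $\alpha>0$ for all $j\ge k$, the expected regret is $O(\sqrt{kH}+H/\alpha)$. Consequently, for every family $\W$,
\[
R(n)\lesssim\Lambda(\tau).
\]
\end{theorem}

\begin{proof}
We have $|\hat y_t-p_t|\le v_t$, so $\hat y_t\in[0,1]$. The numbers $p_t,v_t,k_t$ are not random. In a round with $j\ge0$, the variables $g,Z^0,Z^1,S_t$ are independent, and so
\[
\E|\hat y_t-y_t|=|p_t-y_t|-v_t(2y_t-1)\,\E\big[W_{y_t}g-\tfrac12W_0g-\tfrac12W_1g\big]=|p_t-y_t|-\frac{v_t}2\,\E\,e_W(g).
\]
The first claim follows from \eqref{eq:base} and $V_n\le n$. Under the second hypothesis, the expected regret is at most $\lambda+3\sqrt{\lambda V_n}-\frac\alpha2(V_n-V_{T_{k+1}})$. Now \eqref{eq:offset} and $\alpha\le1$ give the second claim.

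For the last claim, let $h^j$ return a constant when $j<\tau$. When $j\ge\tau$, let it run a $\tau$-learner whose expected edge is at least $\alpha=\frac12\sqrt{H/\tau}$ on all of $\W$. Combine the two bounds with the trivial bound $n$.
\end{proof}

The next theorem shows that no other use of the SSI does better. It uses fair coins as targets, as in \cite{JWEZ}, but stops them before the forecaster has learned to decode. The proof combines the usual block experts (see \cite{BPS}) with an online-to-batch conversion, a tool also used for the lower bound of \cite{NZ}.

\begin{theorem}\label{th:lower}
For every family $\W$ and all $n\ge1$, $N\ge2$,
\[
R(n)\ge\frac{1-a(b)}{64}\,\Lambda(\tau).
\]
This holds even for a fixed class of binary experts whose advice is known in advance.
\end{theorem}

\begin{proof}
Let $t\le n$ be a positive multiple of $b$, and split the first $t$ rounds into $b$ equal blocks. Take as experts the $2^b$ binary sequences that are constant on each block, with repetitions if $N>2^b$. Let $y_1,\dots,y_t$ be fair coins. Make all later rounds \emph{idle}: the target and all advice are $0$. Idle rounds cannot decrease the regret. Put
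\[
G=\frac t2-\min_\theta L_t(f^\theta)=\frac12\sum_{\text{blocks }B}\Big|\sum_{i\in B}(2y_i-1)\Big|.
\]
A sum of $\ell$ fair signs has mean absolute value at least $\sqrt{\ell/2}$ \cite{Sz}. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:G}
\E G\ge\sqrt{bt/8},\qquad \E G^2\le bt/4 .
\end{equation}

Fix a forecaster. For $j\le t$, let $g_j(s)$ be its prediction in round $j$ if $S_j=s$. This decoder is determined by the first $j-1$ rounds, and given these rounds the expected loss in round $j$ is $(1-e_W(g_j))/2$. A $t$-learner can simulate the whole run by tossing the coins $y_j$ itself and taking $S_j$ from its sample. Let it return $\frac1t\sum_jg_j$. The definition of $a$ gives $\inf_W\E\sum_je_W(g_j)\le t\,a(t)$. Therefore
\begin{equation}\label{eq:otb}
R(n)\ge\E G-\frac{t\,a(t)}2 .
\end{equation}
The same argument applies with $t=\min\{n,b\}$ and all $2^t$ binary sequences as experts. There $G=t/2$, so
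\begin{equation}\label{eq:small}
R(n)\ge\frac{1-a(b)}2\min\{n,b\}.
\end{equation}

Let $K=\min\{n,\tau-1\}$. If $K<16b$, then $\Lambda(\tau)\le6\min\{n,b\}$ and \eqref{eq:small} suffices. Otherwise choose a multiple $t$ of $b$ in $[K/32,K/16]$. Since $K<\tau$,
\[
a(t)\le a(K)\le\sqrt{H/K}\le\sqrt{b/(8t)}.
\]
By \eqref{eq:G} and \eqref{eq:otb}, $R(n)\ge\frac12\sqrt{bt/8}$. As $b\ge H/2$ and $t\ge\min\{n,\tau\}/64$, this is at least $\Lambda(\tau)/64$.
\end{proof}

Thus $R(n)\asymp\Lambda(\tau)$ whenever $a(b)\le1/2$. This holds, for instance, if $\W$ contains a channel of total variation at most $1/2$. In the remaining case $\tau\lesssim H$, and both $R(n)$ and $\Lambda(\tau)$ are $O(\ln N)$. Some exception is needed, since a known noiseless channel has $R(n)=0$. For every family, the regret is bounded in $n$ if and only if $a(k)>0$ for some $k$.

\subsection{Adaptive Environments}

Now let the environment choose $y_t$ and the advice of round $t$ after seeing $S_1,\dots,S_{t-1}$. Denote the resulting value of \eqref{eq:R} by $R'(n)\ge R(n)$. Let $\tau'$ be the least $k\ge1$ for which some $k$-learner satisfies
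\[
\Pp\big(e_W(g)\ge\sqrt{H/k}\big)\ge\tfrac12\qquad\text{for all }W\in\W .
\]
For a known channel $\tau'=\tau$. In general the environment can stop playing when the forecaster has been lucky, so a rare large edge no longer helps.

\begin{theorem}\label{th:adaptive}
For every family $\W$,
\[
(1-a(b))\,\Lambda(\tau')\lesssim R'(n)\lesssim\Lambda(\tau'),\qquad \tau'\lesssim\tau^{3/2}/\sqrt H .
\]
In particular, if $a(b)\le1/2$, then $R'(\infty)\lesssim R(\infty)^{3/2}/\sqrt{\ln N}$.
\end{theorem}

The lower bound and the comparison of $\tau'$ with $\tau$ both use the following lemma.

\begin{lemma}\label{lem:amp}
Let $0<\alpha\le B\le1$. Suppose that a randomized rule turns a sample of size $t$ into decoders $g_1,\dots,g_J$, and that $X=\frac1J\sum_je_W(g_j)^+$ satisfies $\E\min\{X,B\}\ge\alpha$ for all $W\in\W$. Then $\tau'\lesssim tB/\alpha+H/\alpha^2$.
\end{lemma}

\begin{proof}
Run the rule $q=\lceil16B/\alpha\rceil$ times independently, and pool the $qJ$ decoders. The variance of $\min\{X,B\}$ is at most $B$ times its mean. By Chebyshev's inequality, the average of $e_W(g)^+$ over the pool is at least $\alpha/2$ with probability at least $3/4$.

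Compute the empirical edge $\hat e(g)$ of each decoder on one fresh sample of size $\lceil128/\alpha^2\rceil$. Its variance is at most $\alpha^2/256$, so $\E|\hat e(g)-e_W(g)|\le\alpha/16$. By Markov's inequality, the average of these errors over the pool is at most $\alpha/4$ with probability at least $3/4$.

Return the average of $g\,\ind\{\hat e(g)>0\}$ over the pool. Since $e\,\ind\{\hat e>0\}\ge e^+-|\hat e-e|$, its edge is at least $\alpha/4$ with probability at least $1/2$. Finally, enlarge the sample size, if necessary, to $\lceil16H/\alpha^2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adaptive}]
\emph{Upper bound.} If $\tau'\ge n$, the base forecast suffices. Otherwise put $k=\tau'$ and $\alpha=\sqrt{H/k}\le1$. We may generate the SSI from two independent infinite i.i.d.\ lists, one for each label, by reading the next unused entry of list $y_t$. Let $g_i$ be the output of the learner defining $\tau'$ on the $i$th batch of $k$ entries of both lists. It is available once $k_t\ge ik$. Define
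\[
x^{i,z}_t=p_t+v_t\big(g_i(S_t)-z\big)\ind\{k_t\ge ik\}.
\]
Obtain $\hat y_t$ by applying Lemma~\ref{lem:ew} to these sequences for $i\ge1$ and $z\in\{0,1\}$, with prior $2^{-i-1}$ and rates $(1+V_{t-1})^{-1/2}$. (A second layer with two actions is used in \cite{DGLR}.) All the predictions are within $v_t$ of $p_t$, so their variance is at most $v_t$. Hence on every run
\[
L_n(\hat y)-L_n(x^{i,z})\le(i+3)(1+\sqrt{V_n}).
\]
The loss is affine in $z$, so this holds for all $z\in[0,1]$.

Let $I$ be the first index with $e_W(g_I)\ge\alpha$. The batches are independent, so $\Pp(I>i)\le2^{-i}$. Take $i=I$ and $z=(W_0g_I+W_1g_I)/2$, and put $A=3\sqrt\lambda+I+3$. By \eqref{eq:base}, the regret is at most
\[
\lambda+I+3+A\sqrt{V_n}-\sum_{t\le n}\ind\{k_t\ge Ik\}\,v_t(2y_t-1)\big(g_I(S_t)-z\big).
\]
The past SSI and the learner's coins determine $v_t$, $y_t$ and the event $\{k_t\ge Ik\}$. On this event they also determine $g_I$ and $z$. So the last sum has expectation at least $\frac\alpha2\E(V_n-V_{T_{Ik}})$. By \eqref{eq:offset}, the expected regret is at most
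\[
\E\Big[\lambda+I+3+A\sqrt{2Ik+11\lambda}+\frac{A^2}{2\alpha}\Big]\lesssim\sqrt{kH}.
\]

\emph{Lower bound.} Let $t\le n$ be a positive multiple of $b$. Suppose that some forecaster has worst-case expected regret below $\sqrt{bt}/10$. Fix $W$, and consider the run and the decoders $g_1,\dots,g_t$ from the proof of Theorem~\ref{th:lower}. Let the environment follow this run until the first $j$ with $\sum_{i\le j}e_W(g_i)>\sqrt{bt}/4$. It then makes round $j$ and all later rounds idle. This is allowed, because $g_j$ is known before round $j$.

Let $T\le t$ be the number of rounds that are not idle. The event $\{T\ge j\}$ is determined before round $j$, so
\[
\E\big[L_T(\hat y)-T/2\big]=-\tfrac12\,\E\sum_{j\le T}e_W(g_j)\ge-\sqrt{bt}/8 .
\]
The block experts come in complementary pairs, so $T/2-\min_\theta L_T(f^\theta)$ is nonnegative. It equals $G$ when $T=t$. By \eqref{eq:G} and the Cauchy--Schwarz inequality, the expected regret is at least
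\[
\sqrt{bt}\,\Big(\frac1{\sqrt8}-\frac12\sqrt{\Pp(T<t)}-\frac18\Big).
\]
This forces $\Pp(T<t)>1/16$ for every $W$. When $T<t$, the unstopped run has $\frac1t\sum_{j\le t}e_W(g_j)^+>B:=\frac14\sqrt{b/t}$. That run can be simulated from a sample of size $t$. So Lemma~\ref{lem:amp} with $\alpha=B/16$ gives $\tau'\le C_0t$, for a universal $C_0\ge1$.

It follows that $R'(n)\ge\sqrt{bt}/10$ for every positive multiple $t$ of $b$ with $t\le\min\{n,\tau'\}/(2C_0)$. If there is such a multiple, the largest one proves the bound. If there is none, then $\Lambda(\tau')\lesssim\min\{n,b\}$ and \eqref{eq:small} applies.

\emph{Comparison.} For finite $\tau$, apply Lemma~\ref{lem:amp} with $J=B=1$, $t=\tau$ and $\alpha=\frac12\sqrt{H/\tau}$. As $\tau\ge H$, this gives $\tau'\lesssim\tau^{3/2}/\sqrt H$. Hence $R'(\infty)\lesssim(\tau H)^{3/4}/\sqrt H$, and Theorem~\ref{th:lower} gives the last claim.
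\end{proof}

\section{Examples}

The first two examples extend the binary symmetric and Gaussian examples of \cite{JWEZ}. The third shows that the exponent $3/2$ in Theorem~\ref{th:adaptive} is attained.

\subsection{SSI via an Unknown Channel with $m$ Outputs}

Let $m\ge2$ and $0<\gamma\le1/2$. Let $\W$ consist of all channels on $m$ symbols with $\mathrm{TV}(W_0,W_1)\ge\gamma$. Write $N_y(x)$ for the number of times the symbol $x$ occurs with label $y$ in a sample. The \emph{majority learner} returns $g(x)=(1+s_x)/2$, where $s_x=\sign(N_1(x)-N_0(x))$ and $\sign0=0$.

\begin{corollary}\label{cor:finite}
For all $n,N,m,\gamma$,
\[
R(n)\asymp R'(n)\asymp\min\Big\{n,\ \sqrt{nH},\ \frac H\gamma+\frac{m^{1/4}H^{3/4}}\gamma+\frac{m^{1/3}H^{2/3}}{\gamma^{2/3}}\Big\}.
\]
Algorithm~\ref{alg} with the majority learner attains the order of $R(n)$ without knowing $n$, $m$ or $\gamma$.
\end{corollary}

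The estimates for the majority learner below are fixed-sample versions of the Poisson-sample estimates in \cite[Propositions 2 and 4]{GHP}. We prove them for completeness.

\begin{proof}
Put $\bar a(k)=\min\{\gamma,\ \gamma^2\sqrt{k/m},\ \gamma^2k/m\}$.

\emph{No learner beats $\bar a$.} Let $M=\lfloor m/2\rfloor$ and $\sigma\in\{0,1\}^M$. Consider the channel with output $(J,y\oplus\sigma_J\oplus\xi)$, where $J$ is uniform on $\{1,\dots,M\}$ and $\xi\sim\mathrm{Ber}(\frac{1-\gamma}2)$ is independent. Its total variation is $\gamma$, and
\[
e_W(g)=\frac\gamma M\sum_j(-1)^{\sigma_j}\big(g(j,1)-g(j,0)\big).
\]
Draw $\sigma$ uniformly, and condition on the indices in the sample. Suppose that $j$ occurs $n_j$ times. The laws of the sample under $\sigma_j=0$ and $\sigma_j=1$ have Bhattacharyya coefficient $(1-\gamma^2)^{n_j/2}$. Their total variation is therefore at most $\sqrt{1-(1-\gamma^2)^{n_j}}\le\min\{1,\gamma\sqrt{n_j}\}$, and this bounds the expectation of the $j$th summand. Also $\E\sqrt{n_j}\le\min\{\E n_j,\sqrt{\E n_j}\}$ and $\E n_j\le6k/m$. Hence
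\begin{equation}\label{eq:aup}
a(k)\le\min\{\gamma,\,6\bar a(k)\}.
\end{equation}

\emph{The mean edge of the majority learner.} Fix $W\in\W$, and let $\Delta_x=W_1(x)-W_0(x)$. Then $e_W(g)=\frac12\sum_x\Delta_xs_x$, and we may ignore symbols with $\Delta_x=0$. The difference $N_1(x)-N_0(x)$ is a sum of $k$ i.i.d.\ terms in $\{-1,0,1\}$. Each has mean $\Delta_x$ and is nonzero with a probability $\nu_x\le W_0(x)+W_1(x)$.

Let $\maj_j(\beta)$ be the expected sign of a sum of $j$ i.i.d.\ signs of mean $\beta\in[0,1]$. Then
\[
\maj_{2i+2}=\maj_{2i+1},\qquad \maj_{2i+1}'(\beta)=(2i+1)\binom{2i}i4^{-i}(1-\beta^2)^i .
\]
The derivative of $\maj_j$ is thus nonnegative, and is $\gtrsim\sqrt j$ for $\beta\le j^{-1/2}$. So $\maj_j(\beta)\gtrsim\min\{1,\beta\sqrt j\}$. By the Paley--Zygmund inequality, the number of nonzero terms is at least $\max\{1,k\nu_x/2\}$ with probability at least $\frac18\min\{1,k\nu_x\}$. Conditioning on this number, with $\beta=|\Delta_x|/\nu_x$, gives
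\[
\E[\Delta_xs_x]\gtrsim\min\big\{|\Delta_x|,\ \Delta_x^2\sqrt{k/\nu_x},\ k\Delta_x^2\big\}.
\]
Sort the symbols into three groups according to the term that attains this minimum. One group has $\sum|\Delta_x|\ge2\gamma/3$. Since $\sum_x\sqrt{\nu_x}\le\sqrt{2m}$, the Cauchy--Schwarz inequality shows that on this group $\sum\Delta_x^2/\sqrt{\nu_x}\gtrsim\gamma^2/\sqrt m$ and $\sum\Delta_x^2\gtrsim\gamma^2/m$. So, for a universal $c>0$,
\begin{equation}\label{eq:alow}
\E\,e_W(g)\ge c\,\bar a(k).
\end{equation}

\emph{Its variance.} Chebyshev's inequality gives $\Var s_x\le4\Pp(s_x\ne\sign\Delta_x)\le4\nu_x/(k\Delta_x^2)$. Multinomial counts are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance. This property is preserved under independent unions \cite{JP}, and under negating all coordinates. Applied to $(N_1,-N_0)$, it shows that distinct $s_x$ have nonpositive covariance. Treating the positive and negative $\Delta_x$ separately, we get
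\[
\Var e_W(g)\le\tfrac12\sum_x\Delta_x^2\Var s_x\le4/k .
\]
Thus $e_W(g)\ge c\,\bar a(k)-3/\sqrt k$ with probability at least $5/9$.

\emph{Conclusion.} The function $\bar a$ is nondecreasing, and $k\,\bar a(k)^2=H$ at
\[
k^*=\max\big\{H/\gamma^2,\ \sqrt{mH}/\gamma^2,\ m^{2/3}H^{1/3}/\gamma^{4/3}\big\}.
\]
So \eqref{eq:aup} gives $\tau\gtrsim k^*$ and $a(b)\le1/2$, while the last probability bound gives $\tau'\lesssim k^*$. By Theorems~\ref{th:lower} and~\ref{th:adaptive}, $\Lambda(k^*)\lesssim R(n)\le R'(n)\lesssim\Lambda(k^*)$. The claim about Algorithm~\ref{alg} follows from \eqref{eq:alow} and Theorem~\ref{th:upper} with $k=\lceil k^*\rceil$.
\end{proof}

The three terms dominate for $m\le H$, for $H\le m\le H/\gamma^4$, and for $m\ge H/\gamma^4$, respectively. The first is the regret with a known channel. So ignorance of the channel costs only a constant factor in $R(\infty)$ exactly when $m\lesssim\ln N$. Estimating the channel first, from about $m/\gamma^2$ symbols, would give $\sqrt m$ in place of $m^{1/4}$ and $m^{1/3}$. Notably, $k^*$ is also the order of the sample complexity of testing whether two distributions on $m$ symbols are equal or $\gamma$-far, with error probability $1/N$, for $N\ge3$ \cite{DGKPP}.

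\subsection{SSI via a Gaussian Channel with an Unknown Direction}

Let $S_t=(2y_t-1)\mu+Z_t$, where $Z_t\sim\mathcal N(0,I_d)$. The norm $r=\|\mu\|>0$ is known, and the direction of $\mu$ is not. For this family a finer correction than that of Algorithm~\ref{alg} yields the leading constant. Define
\[
\kappa(z)=\max_{x\ge0}\Big\{\sqrt{\frac x2}-\frac1{\sqrt{2\pi}}\int_0^x\sqrt{\frac u{u+z}}\,du\Big\}.
\]

\begin{theorem}\label{th:gauss}
Let $N\to\infty$, and let $d$ and $r$ vary so that $\kappa(d/H)/r\to\infty$. Then
\[
R(\infty)=(1+o(1))\,\frac Hr\,\kappa\Big(\frac dH\Big).
\]
In particular, $R(\infty)\sim\sqrt{2\pi}\,\ln N/(8r)$ if $r\to0$ and $d=o(\ln N)$. If $r$ is bounded and $d/\ln N\to\infty$, then
\[
R(\infty)\sim\frac{(\pi d)^{1/4}(\ln N)^{3/4}}{3r}.
\]
\end{theorem}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_0=\varphi(0)$. Put
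\[
\rho(s)=r\sqrt{\frac{r^2s}{r^2s+d}},\qquad F(t)=\sqrt{tH/2}-\varphi_0\int_0^t\rho(s)\,ds .
\]
The substitution $t=xH/r^2$ shows that $F^*:=\max F=(H/r)\kappa(d/H)$. The function $F$ is concave, and its maximizer $t^*$ satisfies
\[
\eta^*:=\sqrt{8H/t^*}=8\varphi_0\rho(t^*).
\]
Since $\rho$ increases, $\sqrt{t^*H/8}\le F^*\le\sqrt{t^*H/2}$. The hypothesis therefore gives $t^*/H\to\infty$, $\eta^*\to0$ and $\rho(t^*)\to0$. Since $\rho\le r$, we also have $r^2t^*\ge\pi H/4\to\infty$.

\emph{The estimated direction.} After $s\ge1$ rounds, let $X=s^{-1/2}\sum_{i\le s}(2y_i-1)S_i\sim\mathcal N(\sqrt s\mu,I_d)$. Put $U_s=X/\|X\|$ and $\zeta_s=\langle U_s,\mu\rangle$. Let $X_1=\langle X,\mu\rangle/r$ and $B^2=r^2s+d=\E\|X\|^2$. Then
\[
\frac{|\zeta_s-\rho(s)|}r=\Big|\frac{X_1}{\|X\|}-\frac{r\sqrt s}B\Big|\le\frac{\big|B-\|X\|\big|+|X_1-r\sqrt s|}B .
\]
Moreover $\E(B-\|X\|)^2\le\Var(\|X\|^2)/B^2=(4r^2s+2d)/B^2\le4$. Hence
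\begin{equation}\label{eq:zeta}
\big(\E(\zeta_s-\rho(s))^2\big)^{1/2}\le\frac{3r}B=\frac{3\rho(s)}{r\sqrt s}.
\end{equation}

\emph{Upper bound.} We use the classical inequality
\begin{equation}\label{eq:iso}
\varphi(\Phi^{-1}(p))\ge4\varphi_0\,p(1-p).
\end{equation}
To check it, let $D(p)$ be the difference of the two sides. Then $D''(p)=8\varphi_0-1/\varphi(\Phi^{-1}(p))$, so on $[0,\frac12]$ the function $D$ is first concave and then convex. Since $D(0)=D(\frac12)=D'(\frac12)=0$, it is nonnegative there, and symmetry covers $[\frac12,1]$.

Let $p_-=\Phi(-2)$. For $p\in[p_-,1-p_-]$, set $\psi_p(x)=\ind\{x+\Phi^{-1}(p)>0\}$. Set $\psi_0=0$ and $\psi_1=1$, and interpolate linearly in $p$ on the two remaining intervals. Fix $\epsilon\in(0,\frac12)$. Let $p_t$ now be the forecast of Lemma~\ref{lem:ew} for the $N$ experts, with the uniform prior and the constant rate $\eta$ given by $\eta(1+\eta)=(1-\epsilon)\eta^*$. If $t-1<\epsilon t^*$, predict $p_t$. Otherwise put $s=\min\{t-1,\lceil t^*\rceil\}$ and predict $\psi_{p_t}(\langle U_s,S_t\rangle)$.

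For these values of $s$, \eqref{eq:zeta} gives uniformly $\E\zeta_s=(1+o(1))\rho(s)$ and $\E\zeta_s^2=o(\rho(s))$. Given $U_s$, the statistic $\langle U_s,S_t\rangle$ has law $\mathcal N((2y_t-1)\zeta_s,1)$. Suppose that $z=\Phi^{-1}(p_t)\in[-2,2]$. Since $|\varphi'|\le1/4$, Taylor's formula shows that for all large $N$,
\[
|p_t-y_t|-\E|\hat y_t-y_t|\ge\varphi(z)\,\E\zeta_s-\E\zeta_s^2/8\ge(1-\epsilon)\varphi(z)\rho(s).
\]
On the two outer intervals, interpolation gives a gain of at least $(1-\epsilon)\rho(s)\min\{p_t,1-p_t\}\varphi(2)/p_-$, and $\varphi(2)/p_-\ge2\ge4\varphi_0$. By \eqref{eq:iso}, in all cases the gain is at least $4p_t(1-p_t)(1-\epsilon)\varphi_0\rho(s)$.

Subtract this gain from the $t$th summand of \eqref{eq:ew}. What remains is at most
\[
4p_t(1-p_t)(1-\epsilon)\big(\eta^*/8-\varphi_0\rho(s)\big).
\]
This is nonpositive once $s\ge t^*$. For $s<t^*$ it is at most $\int_{s-1}^s(\eta^*/8-\varphi_0\rho)$. Each uncorrected round contributes at most $\eta^*/8$. So for every $n$ the expected regret is at most
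\[
\frac H\eta+(\epsilon t^*+1)\frac{\eta^*}8+\frac{t^*\eta^*}8-\varphi_0\int_0^{t^*}\rho=(1+O(\epsilon)+o(1))F^*,
\]
where we used $H/\eta^*=t^*\eta^*/8=\sqrt{t^*H/8}$. Let $\epsilon\to0$.

\emph{Lower bound.} Take $n=\lfloor t^*\rfloor$. Draw $\mu$ uniformly from the sphere of radius $r$, and let all targets and advice be independent fair bits. The first round costs $1/2$. In round $s+1$, the posterior probability of the label $y$ is proportional to the average over $\mu$ of $\exp\langle\mu,\sqrt sX+(2y-1)S_{s+1}\rangle$. This is an increasing function of $\|\sqrt sX+(2y-1)S_{s+1}\|$. So the Bayes rule is $\ind\{\langle U_s,S_{s+1}\rangle>0\}$, and its expected loss is $\E\Phi(-\zeta_s)\ge\frac12-\varphi_0\E|\zeta_s|$. By \eqref{eq:zeta}, every forecaster has
\[
\E L_n(\hat y)\ge\frac n2-\varphi_0\int_0^{t^*}\rho-\frac{6\varphi_0\,t^*\rho(t^*)}{r\sqrt{t^*}} .
\]
The last term is $o(F^*)$.

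The losses of the experts are independent $\mathrm{Bin}(n,\frac12)$ variables. By the moderate deviation principle \cite[Theorem 3.7.1]{DZ}, each is below $n/2-x\sqrt n/2$ with probability $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x=o(\sqrt n)$. Take $x=(1-\epsilon)\sqrt{2H}$. Then with probability tending to one, some expert is below this level. The negative part of $n/2-\min_\theta L_n(f^\theta)$ has mean at most $\sqrt n/2$. Since $\epsilon$ is arbitrary, $\E\min_\theta L_n(f^\theta)\le n/2-(1-o(1))\sqrt{t^*H/2}$. Hence $R(n)\ge(1-o(1))F^*$.

\emph{The two limits.} As $z\to0$, $\kappa(z)\to\max_x\{\sqrt{x/2}-\varphi_0x\}=\sqrt{2\pi}/8$. As $z\to\infty$, the maximizer solves $4x^2=\pi(x+z)$, so $x\sim\sqrt{\pi z}/2=o(z)$. The integral is then asymptotic to $\frac23x^{3/2}/\sqrt z$, which gives $\kappa(z)\sim(\pi z)^{1/4}/3$.
\end{proof}

\subsection{SSI via a Channel That Leaks Its Key}

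Let $M\ge15H$ be an integer. For each key $\sigma\in\{0,1\}^{M^2}$, let $\W$ contain the channel with output $(J,\,y\oplus\sigma_J,\,K)$. Here $J$ is uniform on $\{1,\dots,M^2\}$. Independently, $K$ equals $\sigma$ with probability $1/M$ and is blank otherwise.

\begin{corollary}
For this family, $R(\infty)\asymp M^{1/3}H^{2/3}$ and $R'(\infty)\asymp\sqrt{MH}$. Thus
\[
R'(\infty)\asymp R(\infty)^{3/2}/\sqrt{\ln N}.
\]
\end{corollary}

\begin{proof}
Consider the learner that decodes exactly if its sample contains the key, and returns a constant otherwise. Its edge is $1$ with probability $1-(1-1/M)^{2k}$ and is $0$ otherwise. For $k\le M$ this probability is at least $k/(2M)$. Hence $\tau\lesssim(M^2H)^{1/3}$ and $\tau'\le M$.

Conversely, draw $\sigma$ uniformly and take any $k$-learner. Its sample contains the key with probability at most $2k/M$. Condition on its coins and on a sample without the key. Outputs that carry the key contribute at most $1/M$ to the edge. Blank outputs whose index occurs in the sample contribute at most $2k/M^2$. The other bits of $\sigma$ are still independent and fair. Therefore
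\[
e_W(g)\le\frac1M+\frac{2k}{M^2}+Z,\qquad \E Z=0,\quad\Var Z\le\frac1{M^2}.
\]
It follows that $a(k)\le5k/M$ for $k\ge1$. So $\tau\gtrsim(M^2H)^{1/3}$ and $a(b)\le1/2$.

Now let $k\le M/8$. With probability at least $\frac34\cdot\frac{15}{16}>\frac12$, there is no key in the sample and $Z\le4/M$. Then $e_W(g)<6/M\le\sqrt{H/k}$. For some fixed $\sigma$, this last event also has probability above $1/2$. Hence $\tau'>M/8$. Apply Theorems~\ref{th:upper}--\ref{th:adaptive}.
\end{proof}

\section{Conclusion and Future Works}

For binary targets and worst-case advice, the value of stochastic side information is governed by one number: the sample size $k$ at which a decoder with edge $\sqrt{\ln N/k}$ can be learned. The mean edge is what matters against a fixed sequence, and the median edge against an adaptive environment. We obtained the leading constant for the Gaussian family only, and for finite alphabets it remains open. It would also be interesting to find the corresponding learning problem for larger outcome spaces and for channels with memory.

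\end{document}
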